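# Approximating stationary Gaussian processes with OOMs and HMMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This report determines how large an observable operator model (OOM) or a hidden Markov model (HMM) must be to approximate a given real-valued, non-deterministic, stationary Gaussian process in relative entropy rate. The logarithm of the size is determined up to polylogarithmic terms and a constant factor in the error. The upper bound for HMMs assumes a spectral density bounded away from zero and infinity. OOM size is governed by the mutual information between past and future, and HMM size by Wyner's common information. The resulting gap can be exponential. If the spectral density is positive and Hölder continuous of order $\alpha\in(1/2,1)$, OOMs reach error $\varepsilon$ with a dimension polynomial in $1/\varepsilon$. For an explicit density of this kind, HMMs need $\exp(c\,\varepsilon^{-(1-\alpha)/(2\alpha)})$ states.

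*key words: Gaussian processes, observable operator models, hidden Markov models*

## 1 Introduction

This report shows how much is gained by modeling stationary Gaussian processes with OOMs instead of HMMs. Its starting point is Jaeger's construction of continuous-valued OOMs [7].

First some terminology. An $m$-dimensional *OOM* with values in $\mathbb R$ consists of a vector $w_0$ and of $m\times m$ matrices $\tau_A$, one for each Borel set $A$, such that

$$Q(Y_0\in A_0,\dots,Y_k\in A_k)=\mathbf 1\,\tau_{A_k}\cdots\tau_{A_0}w_0 \tag{1}$$

defines the distribution $Q$ of a process. Here $\mathbf 1=(1,\dots,1)$. Matrix entries may be negative, but probabilities may not.

An OOM is *blended* [7] if $\tau_A=\sum_{a\in E}(\int_A\nu_a)\,\tau_a$, where the $\tau_a$ form an OOM on a finite alphabet $E$ and the *membership functions* $\nu_a$ are probability densities. Such a model generates symbols and replaces each symbol $a$ by an independent draw from $\nu_a$.

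An *HMM* with $m$ states draws the output $Y_t$ and the next state $S_{t+1}$ from an arbitrary distribution that depends only on $S_t$. It is an $m$-dimensional OOM. It is *semi-continuous* if it is blended from a symbol-emitting HMM.

We measure the *error* of a model $Q$ for a process $P$ by

$$\limsup_{n\to\infty}\frac1n D(P_n\,\|\,Q_n), \tag{2}$$

where $D$ is relative entropy and $P_n,Q_n$ are the distributions of the first $n$ values. This is the logarithmic loss per step that $Q$ incurs beyond the optimal predictor. Let $e_O(m)$ be the infimum of the error over all OOMs of dimension at most $m$, and $e_H(m)$ the infimum over all HMMs with at most $m$ states.

The separations between the two classes that are known to us use specially built processes. The probability clock has no finite HMM [8], and [4] bounds the HMM size of noisy processes of this type from below. Exponential gaps between quantum and classical sampling are known for combinatorial distributions [1]. Best approximation by HMMs in the sense of (2) is studied in [5], and an approximation theory for OOMs is begun in [2].

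Two earlier results concern Gaussians. Rohrbach et al. [10] bound the tensor-train ranks needed to approximate a Gaussian density in $L^2$, when the off-diagonal blocks of its precision matrix have low rank or exponentially decaying singular values. These are upper bounds without a sign constraint. Sula and Gastpar [12] compute a relaxed form of Wyner's common information [14] for one pair of Gaussian vectors, and we use their theorem.

Propositions 1 and 2 below are the main results. They bound $e_O$ and $e_H$ from both sides, for each individual process. The lower bounds hold for all OOMs and all HMMs. The upper bounds are attained by stationary blended OOMs and stationary semi-continuous HMMs, the two classes compared in [7].

## 2 The two error curves of a Gaussian process

Throughout, $Y$ is a real-valued stationary Gaussian process with distribution $P$, mean 0 and variance 1. We assume that it is *non-deterministic*, i.e., its one-step prediction error has positive variance. We call $Y$ *$\kappa$-conditioned* if it has a spectral density $f$ with $1/\kappa\le f\le\kappa$, where white noise has $f=1$. Logarithms are natural.

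Two jointly Gaussian vectors can be transformed, each by its own linear map, into independent pairs. Write the correlations of these pairs, the *canonical correlations*, as $\tanh\theta_1\ge\tanh\theta_2\ge\dots\ge0$. The mutual information of the vectors is $\sum_k\log\cosh\theta_k$. Their common information, the least information carried by a variable that makes them conditionally independent, is $\sum_k\theta_k$ (see [12]). A weakly correlated pair thus contributes about $\theta^2/2$ to the first sum and $\theta$ to the second.

**Definition 1** *For $j\ge0$ let $\tanh\theta_{jk}$ $(1\le k\le2^j)$ be the canonical correlations between two adjacent blocks of $Y$ of length $2^j$. For $R\ge0$ put*

$$I_j=\sum_k\log\cosh\theta_{jk},\qquad \Gamma_j(R)=\min\Big\{\sum_k\log\cosh(\theta_{jk}-r_k):\ 0\le r_k\le\theta_{jk},\ \sum_kr_k\le R\Big\}.$$

*The* error curves *of $Y$ are*

$$\Phi_O(R)=\sum_{j\ge0}2^{-j-1}(I_j-R)^+,\qquad \Phi_H(R)=\sum_{j\ge0}2^{-j-1}\,\Gamma_j(R).$$

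In both curves a budget $R$ is spent at every time scale, and the remaining mutual information counts as error. The budget is measured in mutual information for $\Phi_O$ and in common information for $\Phi_H$.

The sequence $I_j$ is non-decreasing. If $h_n$ is the differential entropy of $n$ consecutive values, then $I_j=2h_{2^j}-h_{2^{j+1}}$. By telescoping, cutting $Y$ into independent blocks of length $L=2^J$ costs

$$\lim_{n\to\infty,\ L\mid n}\frac1nD\big(P_n\,\|\,P_L^{\otimes n/L}\big)=\sum_{j\ge J}2^{-j-1}I_j. \tag{3}$$

In particular $G=\Phi_O(0)=\Phi_H(0)<\infty$ is the error of the white noise model. Both curves decrease to 0 as $R\to\infty$.

In the next two propositions, $R\ge2$ and $0<\delta\le1/2$ are arbitrary, and $\Lambda=\log(R/\delta)$.

**Proposition 1** *(a) For every $m$, $\;e_O(m)\ge\Phi_O(\log m)$.*

*(b) There is a stationary blended OOM with error at most $2\Phi_O(R)+\delta$, whose dimension satisfies $\log m\le C(R+\Lambda)\Lambda$. The constant $C$ is absolute.*

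**Proposition 2** *(a) For every $m$, $\;e_H(m)\ge\Phi_H(\log m)$.*

*(b) If $Y$ is $\kappa$-conditioned, there is a stationary semi-continuous HMM with error at most $C\,\Phi_H(R)+\delta$, whose number of states satisfies $\log m\le CR\Lambda^4$. The constant $C$ depends only on $\kappa$.*

No rationality or smoothness of the spectrum is assumed. All proofs are collected in Section 6.

**Example.** Let $d$ be a power of two, let $\rho=\tanh\theta>0$, and let $Z$ be standard Gaussian white noise. The *echo process* is

$$Y_t=\rho\,Y_{t-d}+\sqrt{1-\rho^2}\,Z_t .$$

It consists of $d$ independent, interleaved first-order autoregressions. Adjacent blocks of length $2^j<d$ are independent. For $2^j\ge d$ they have $d$ non-zero canonical correlations, all equal to $\rho$. Hence $G=\log\cosh\theta$, and

$$\Phi_O(R)=(G-R/d)^+,\qquad\Phi_H(R)=\log\cosh\big((\theta-R/d)^+\big).$$

Take $d\ge4$ and $\rho=d^{-1/2}$, so that $Y$ is close to white noise. Then $\Phi_O(2)=0$, and an OOM of dimension $d^{O(\log d)}$ removes 99% of the error $G$. In contrast, $\Phi_H(x\sqrt d)\ge(1-x)^2G$ for $0\le x\le1$, since $u^{-2}\log\cosh u$ decreases. So an HMM needs $e^{\sqrt d/200}$ states to remove even 1% of it.

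## 3 Rates of approximation

The error curves turn smoothness of the spectrum into convergence rates. For $0<\alpha<1$ consider the Weierstrass density

$$f_\alpha(\omega)=1+2\beta\sum_{j\ge0}2^{-j\alpha}\cos(2^j\omega),\qquad\beta=(1-2^{-\alpha})/4 .$$

It is Hölder continuous of order $\alpha$ and takes values in $[1/2,3/2]$. It describes a noise with one faint echo at each delay $2^j$.

**Proposition 3** *Let the spectral density of $Y$ be positive and Hölder continuous of order $\alpha\in(0,1)$ on the circle. As $m\to\infty$:*

1. *If $\alpha>1/2$, then $e_O(m)=O(m^{-c})$ for some $c>0$.*
2. *If $\alpha<1/2$, then $e_O(m)\le(\log m)^{-2\alpha/(1-2\alpha)+o(1)}$.*
3. *In all cases, $e_H(m)\le(\log m)^{-2\alpha/(1-\alpha)+o(1)}$.*

*For $f_\alpha$ the exponents in 2 and 3 are exact. There is $c=c(\alpha)>0$ such that for all $m\ge2$,*

$$e_H(m)\ge c\,(\log m)^{-2\alpha/(1-\alpha)},\qquad\text{and if }\alpha<\tfrac12,\quad e_O(m)\ge c\,(\log m)^{-2\alpha/(1-2\alpha)}.$$

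For the single process with density $f_{2/3}$, for instance, the OOM error falls at least like a power of $m$, while the HMM error is $(\log m)^{-4+o(1)}$.

One may ask whether OOMs can attain the mutual information bound without a logarithmic loss. A result of this kind holds for signed models when memory and information are measured by Rényi entropies [9]. For the dimension the answer is no.

**Proposition 4** *There is an absolute constant $c>0$ with the following property. For the echo process with $\rho\le c$ and $d\rho^2\ge1/c$,*

$$\log m\le c\,d\rho^2\log(1/\rho)\quad\text{implies}\quad e_O(m)\ge c\rho^2 .$$

Take $\rho=d^{-1/4}$, $R=dG$ and $\delta=c\rho^2/2$, with $d$ large. Then $\Phi_O(R)=0$, yet error $\delta$ requires $\log m$ of order $R\Lambda$. Thus the term $R\Lambda$ in Proposition 1(b) is necessary in general.

## 4 Constructing the models

Both upper bounds are obtained in three major steps. We outline them here and give the estimates in Section 6.

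### 4.1 First major step: cutting the process into blocks

We choose a block length $L=2^J$ of order at most $R/\delta$ and treat different blocks as independent. The cost is given by (3). It remains to model the density $p$ of $Y_{[0,L)}=(Y_0,\dots,Y_{L-1})$.

### 4.2 Second major step: compressing one block

**Definition 2** *A function $q$ on $\mathbb R^L$ has* rank *at most $r$ if, for every $0<t<L$, it is a sum of $r$ products $g(y_{[0,t)})\,g'(y_{[t,L)})$ of integrable functions. It has* width *at most $r$ if $q(y)=A_0(y_0)\cdots A_{L-1}(y_{L-1})$, where the $A_t$ are matrices with non-negative integrable entries and at most $r$ rows and columns.*

For an OOM we need a density of small rank. We approximate $\sqrt p$ by a function of small rank and square the result, which guarantees validity. Squaring is the idea behind norm-observable operator models [15]. The truncation argument is that of Verstraete and Cirac [13].

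For an HMM we need small width. A Gaussian density is a product of one-variable factors and of factors $e^{sxx'}$, where $x$ and $x'$ are linear functionals of two adjacent sub-blocks. Tracking all these functionals would cost memory in proportion to their number. Instead, the hidden state selects a few weak pairs, with weights at most proportional to $s$, and tracks these in addition to the strong pairs. The cost is then governed by the sum of the $s$. The selection uses the expansion $F=1+(F-1)$ of Fortuin and Kasteleyn [6].

### 4.3 Third major step: quantizing and blending

The following technical result turns a compressed block into a stationary model.

**Proposition 5** *Let $L=2^J$, and let $p'$ be a centered Gaussian density on $\mathbb R^L$ whose precision matrix satisfies $\log\det\Omega\le2\sigma L$, with $\sigma\ge0$. Let $0<\eta\le1/2$, and let $q$ be a probability density with*

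$$P_L\{y:\ q(y)\ge e^{-\eta}p'(y)\}\ge1-\eta^2. \tag{4}$$

*If $q$ has rank at most $r$, there is a stationary blended OOM of dimension at most $L(r+1)$ whose error is at most*

$$\sum_{j\ge J}2^{-j-1}I_j+\frac1LD(p\,\|\,p')+(\sigma+6)\eta. \tag{5}$$

*If $q$ has width at most $r$, the same bound is attained by a stationary semi-continuous HMM with at most $L(r+1)^2$ states. If $Y$ is $\kappa$-conditioned, $O(\kappa^2/\eta^2)$ membership functions suffice.*

By the last statement, the OOMs constructed for Proposition 3(1) also have polynomially many parameters in total.

## 5 Discussion

In [7] the power of blended OOMs was illustrated on one almost white process, derived from the probability clock. The results above show that ordinary linear Gaussian noise already separates OOMs from HMMs, and they identify the cause. If past and future are linked by a few strong correlations, mutual and common information are comparable, and so are the two memory requirements on the logarithmic scale. If they are linked by many weak correlations, HMMs can be exponentially larger. Since Proposition 2(a) covers all HMMs, no training method or choice of emission densities removes this gap.

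The upper bounds pass to every process obtained from $Y$ by a memoryless random transformation, such as thresholding or a stochastic volatility readout. Applying the same transformation to the model output keeps its size and cannot increase the error.

Some questions remain. We do not know the smallest possible power of $\Lambda$ in Proposition 2(b), or whether the dependence on $\kappa$ can be removed there. Also, our models are built from the true covariances. We have not analyzed how much data the learning algorithm of [7] needs to find an equally good OOM.

## 6 Appendix: Proofs

The proof of Proposition 5 does not depend on the other propositions. The value of $C$ may change from line to line.

### 6.1 Proof of Proposition 1

**(a)** Let $Q$ be an OOM of dimension at most $m$. Fix $L=2^J$ and a multiple $n$ of $L$. Quantize all values by a finite partition $E$ of $\mathbb R$, and mark quantized distributions by a bar.

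Consider the conditional distributions $\bar Q(\cdot\mid u)$ on $E^L$, for words $u$ of length less than $n$ and positive probability. By (1) they span a space of dimension $m'\le m$. Choose $m'$ of them that span a parallelotope of maximal volume (a barycentric spanner [3]), and let $\pi$ be their average. By Cramer's rule, every $\bar Q(\cdot\mid u)$ is a combination of the chosen ones with coefficients in $[-1,1]$. So it is at most $m\pi$, and $\bar Q_n\le m^{n/L}\pi^{\otimes n/L}$. Therefore

$$D(P_n\|Q_n)\ge D(\bar P_n\|\pi^{\otimes n/L})-\frac nL\log m\ge D(\bar P_n\|\bar P_L^{\otimes n/L})-\frac nL\log m .$$

Refine the partition along a sequence that generates the Borel sets, and then let $n\to\infty$. By (3), the error is at least $\sum_{j\ge J}2^{-j-1}(I_j-\log m)$. Take the first $J$ with $I_J>\log m$. If there is none, the claim is trivial.

**(b)** *Block length.* Let $J\ge0$ be least such that $I_J>2R$ or $2^J\ge4R/\delta$. Then $L=2^J\le8R/\delta$. In the first case $I_j\le2(I_j-R)$ for all $j\ge J$. In the second case we use $I_j\le(I_j-R)^++R$. Either way,

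$$\sum_{j\ge J}2^{-j-1}I_j\le2\Phi_O(R)+\delta/4. \tag{6}$$

If $J=0$, white noise is the required model. Otherwise, since $h_t$ is concave in $t$, every cut $0<t<L$ satisfies

$$I(Y_{[0,t)};Y_{[t,L)})=h_t+h_{L-t}-h_L\le I_{J-1}\le2R. \tag{7}$$

Put $\eta=\delta/(10R)$ and $\zeta=\eta^4/(16L^2)$.

*Singular values at one cut.* Regard $\psi=\sqrt p$ as a kernel between $y_{[0,t)}$ and $y_{[t,L)}$. Invertible linear substitutions on either side, with the Jacobian factor included, act unitarily on $L^2$. So we may pass to the canonical pairs, whose non-zero correlations we write as $\tanh\theta_k$.

By Mehler's formula, the Hermite functions $\chi_n$ satisfy

$$\sum_{n\ge0}a^n\chi_n(x)\chi_n(x')\ \propto\ \exp\Big(-\frac{(1+a^2)(x^2+x'^2)-4axx'}{2(1-a^2)}\Big).$$

The square of the right side is proportional to a Gaussian density with correlation $2a/(1+a^2)$. This equals $\tanh\theta$ for $a=\tanh(\theta/2)$. Hence, as in [11], the squared singular values of $\psi$ are

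$$\lambda_{\mathbf n}=\prod_k(1-z_k)z_k^{n_k},\qquad z_k=\tanh^2(\theta_k/2),\quad n_k\ge0 .$$

Note that $z_k\le-\log(1-z_k)\le\log\cosh\theta_k$.

For $1/2\le s<1$ let $N_s=\sum_{\mathbf n}\lambda_{\mathbf n}^s=\prod_k(1-z_k)^s/(1-z_k^s)$. Keep the values with $\lambda_{\mathbf n}\ge\lambda_*:=(\zeta/N_s)^{1/(1-s)}$. The others sum to at most $N_s\lambda_*^{1-s}=\zeta$, and the number $r_t$ of kept values is at most $1/\lambda_*$. For $s\le u\le1$,

$$-\frac{d}{du}\log\frac{(1-z)^u}{1-z^u}=\log\frac1{1-z}+\frac{z^u\log(1/z)}{1-z^u}\le\log\frac1{1-z}+2z^s\log\frac ez .$$

Here we used $\log(1/x)/(1-x)\le\log(e/x)$ with $x=z^u$. Integrating from $s$ to 1 gives

$$\log r_t\le\sum_k\Big(\log\cosh\theta_k+2z_k^s\log\frac e{z_k}\Big)+\frac{\log(1/\zeta)}{1-s}. \tag{8}$$

Choose $1/(1-s)=2+\log L$. If $z_k\ge L^{-4}$, then $z_k^s\log(e/z_k)\le e^4(1+4\log L)z_k$. Otherwise this term is at most $4z_k^{1/4}\le4/L$, and there are at most $L$ terms. With (7) we obtain $\log r_t\le C(R+\Lambda)\Lambda$.

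*Truncation at all cuts.* Let $\Pi_t$ act on the variables $y_{[0,t)}$ as the orthogonal projection onto the kept singular functions. Put $\psi'=\Pi_1\Pi_2\cdots\Pi_{L-1}\psi$. Then $\|\psi'\|\le1$, and

$$\|\psi-\psi'\|=\Big\|\sum_t\Pi_1\cdots\Pi_{t-1}(1-\Pi_t)\psi\Big\|\le L\sqrt\zeta=\eta^2/4 .$$

At the cut $t$, the function $\psi'$ is a sum of $r_t$ products, because $\Pi_1,\dots,\Pi_{t-1}$ act only on the left factors. So the density $q=\psi'^2/\|\psi'\|^2$ has rank at most $\max_tr_t^2$.

Under $P_L$ we have $\mathbb E(\psi'/\psi-1)^2\le\eta^4/16$. By Chebyshev's inequality, $\psi'\ge(1-\eta/4)\psi$ with probability at least $1-\eta^2$. This gives (4) with $p'=p$. The precision matrix of $p$ satisfies

$$\tfrac12\log\det\Omega=Lh_1-h_L=L\sum_{j<J}2^{-j-1}I_j\le2RL .$$

Apply Proposition 5 with $\sigma=2R$. Since $(2R+6)\eta\le\delta/2$, the claim follows from (6). $\square$

### 6.2 Proof of Proposition 2

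**(a)** We use Theorem 7 of [12], which in our notation gives the following. If $U,V$ are adjacent blocks of length $2^j$ and $S$ is any further random variable, then

$$I(U,V;S)\le R\quad\text{implies}\quad I(U;V\mid S)\ge\Gamma_j(R). \tag{9}$$

Let $Q$ be an HMM with at most $m$ states, let $n=2^N$, and assume $D(P_n\|Q_n)<\infty$. Draw $Y_{[0,n)}$ from $P_n$, and then draw $S_0,\dots,S_n$ from the HMM's posterior distribution given these values. The relative entropy of this joint distribution with respect to that of the HMM equals $D(P_n\|Q_n)$. All informations below refer to this joint distribution.

Let $H_a^j$ consist of $Y_{[0,a)}$ and those $S_t$ for which $t<a$ and $2^j$ divides $t$. Summing over the consecutive blocks $[a,b)$ of length $2^j$, put

$$\epsilon_j=\sum_{[a,b)}I(Y_{[a,b)},S_b\,;\,H_a^j\mid S_a).$$

The HMM generates $(Y_t,S_{t+1})$ from $S_t$ alone. So the chain rule for relative entropy gives $D(P_n\|Q_n)\ge\epsilon_0$.

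Now let $[a,b)$ be a block of level $j+1$ with midpoint $c$. Put $X=(Y_{[a,c)},S_c)$ and $X'=(Y_{[c,b)},S_b)$. The contribution of its two halves to $\epsilon_j$ is

$$\begin{aligned}
&I(X;H_a^j\mid S_a)+I(X';H_a^j,S_a,Y_{[a,c)}\mid S_c)\\
&\quad=I(X;H_a^j\mid S_a)+I(X';H_a^j\mid S_a,X)+I(X';S_a,Y_{[a,c)}\mid S_c)\\
&\quad\ge I(Y_{[a,b)},S_b;H_a^{j+1}\mid S_a)+I(Y_{[a,c)};Y_{[c,b)}\mid S_c).
\end{aligned}$$

Since $S_c$ takes at most $m$ values, (9) bounds the last term below by $\Gamma_j(\log m)$. Thus $\epsilon_j\ge\epsilon_{j+1}+n2^{-j-1}\Gamma_j(\log m)$. Sum over $j<N$, divide by $n$, and let $N\to\infty$.

**(b)** Constants now depend on $\kappa$. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace norm and the Frobenius norm. Put $\eta=\delta/(14\kappa)$, and let $L=2^J$ be the least power of two with $L\ge4R/\delta$. Since $\log\cosh$ is 1-Lipschitz, $I_j\le\Gamma_j(R)+R$. So the first term of (5) is at most $\Phi_H(R)+\delta/4$.

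*Thinning the covariance.* The covariance matrix $\Sigma$ of $p$ has its spectrum in $[1/\kappa,\kappa]$. For a dyadic interval $B\subseteq[0,L)$ of length $2^{j+1}$, with halves $B',B''$, call the submatrix indexed by $B'\times B''$ the *tile* of $B$. The tiles partition the entries above the diagonal. There are orthogonal matrices $U,V$ with

$$\Sigma_{B'B''}=\Sigma_{B'B'}^{1/2}\,U\operatorname{diag}(\tanh\theta_{jk})\,V^{\mathsf T}\,\Sigma_{B''B''}^{1/2}.$$

Let $(r_{jk})_k$ attain $\Gamma_j(R)$. In every tile replace $\tanh\theta_{jk}$ by $\tanh\theta_{jk}-\tanh(\theta_{jk}-r_{jk})$, which lies in $[0,r_{jk}]$. Call the resulting symmetric matrix $\Sigma'$. Its tiles have trace norm at most $\kappa R$. Since $\tanh^2x\le2\log\cosh x$,

$$\|\Sigma-\Sigma'\|_2^2\le4\kappa^2L\,\Phi_H(R).$$

The *corner* $[0,t)\times[t,L)$ meets only tiles of intervals that contain $t$. There are at most $J$ of these, and each is met in a submatrix. So every corner of $\Sigma'$ has trace norm at most $J\kappa R$.

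The matrix $\Sigma'$ need not be positive definite. Fix a smooth function $\varphi:\mathbb R\to[1/(2\kappa),2\kappa]$ that equals $1/x$ on $[1/\kappa,\kappa]$ and equals 1 outside a compact set. Write $\varphi-1$ as a Fourier integral and use $\|e^{i\xi A}-e^{i\xi A'}\|\le|\xi|\,\|A-A'\|$. This gives, in both norms and for all symmetric $A,A'$,

$$\|\varphi(A)-\varphi(A')\|\le C\|A-A'\|. \tag{10}$$

Let $p'$ be the centered Gaussian density with precision matrix $\Omega=\varphi(\Sigma')$. The eigenvalues $\mu_k$ of $\Sigma^{1/2}\Omega\Sigma^{1/2}$ are at least $1/(2\kappa^2)$, and $\varphi(\Sigma)=\Sigma^{-1}$. Hence

$$D(p\|p')=\tfrac12\sum_k(\mu_k-1-\log\mu_k)\le C\|\Omega-\Sigma^{-1}\|_2^2\le CL\,\Phi_H(R). \tag{11}$$

Let $W$ be diagonal, with entries $1$ before position $t$ and $-1$ from $t$ on. For symmetric $A$, $\|A-WAW\|_1$ is four times the trace norm of the corner at $t$. Apply (10) to $\Sigma'$ and $W\Sigma'W$. It follows that every corner of $\Omega$, and so every tile, has trace norm at most $T:=CJR$.

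*Pairs and counters.* Singular value decompositions of the tiles of $-\Omega$ give

$$p'(y)=g(y)\prod_i e^{s_ix_ix_i'},\qquad g(y)=\text{const}\cdot\prod_te^{-\Omega_{tt}y_t^2/2}.$$

Each *pair* $i$ belongs to an interval $B$, and $x_i=\langle u_i,y\rangle$, $x_i'=\langle u_i',y\rangle$ with unit vectors supported on $B'$ and $B''$. We have $0\le s_i\le2\kappa$ and $\sum_{i\in B}s_i\le T$. For each of the $J$ interval lengths, the vectors $u_i,u_i'$ form an orthonormal basis of $\mathbb R^L$.

Since $1/\eta\le2\kappa L$, we can choose $M\ge2$ with $M^2\le C\log L$ such that

$$M^2\ge2\kappa J,\qquad 2L^3e^{-(M-1)^2/(2\kappa)}\le\eta^2,\qquad\sqrt2\,Le^{-M^2/(8\kappa)}\le\eta/4. \tag{12}$$

Put $\Delta=\eta/(24\kappa ML^3)$. The *counter* of a vector $u$ reads $y_0,y_1,\dots$ and accumulates the terms $\Delta\lfloor u(t)y_t/\Delta\rfloor$. It stays within $L\Delta\le1$ of the exact partial sum. It *overflows* if its absolute value ever exceeds $M$.

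If neither counter of pair $i$ overflows, let $\hat x_i,\hat x_i'$ be their final values and put

$$F_i=\exp\big(s_i(\hat x_i\hat x_i'+M^2)\big).$$

In this case $|\hat x_i\hat x_i'-x_ix_i'|\le3ML\Delta$. There are $JL/2$ pairs, so the rounding errors in all exponents together are at most $\eta/8$.

Call $i$ *weak* if $s_i\le1/(2M^2)$, and *strong* otherwise. On overflow, put $F_i=1$ for a weak pair and $F_i=0$ for a strong pair. Each interval has at most $2M^2T$ strong pairs. For weak pairs, $0\le F_i-1\le4M^2s_i$.

*Selecting weak pairs.* Let $K$ be the least integer with $2^{-K}e^{8M^2T}\le\eta/(8L)$. Then $K\le CR\Lambda^2$. Define

$$w(y)=g(y)\,e^{-M^2\sum_is_i}\prod_{i\text{ strong}}F_i\ \prod_B\ \sum_{\mathcal S}\ \prod_{i\in\mathcal S}(F_i-1), \tag{13}$$

where $\mathcal S$ runs over the sets of at most $K$ weak pairs of $B$. Without the size restriction, the sum for $B$ would equal $\prod_{i\in B\text{ weak}}F_i\ge1$. The omitted terms are non-negative, and they add up to at most

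$$2^{-K}\prod_{i\in B\text{ weak}}\big(1+2(F_i-1)\big)\le2^{-K}e^{8M^2T}\le\eta/(8L).$$

There are fewer than $L$ intervals. So if no counter overflows,

$$w\ge e^{-\eta/8}(1-\eta/8)\,p'\ge e^{-\eta/2}p'. \tag{14}$$

Under $P_L$, each of the at most $L^3$ exact partial sums is a centered Gaussian of variance at most $\kappa$. By (12), an overflow has probability at most $\eta^2$.

*Total mass.* We have $xx'+M^2+(|xx'|-M^2)^+\ge0$, which takes care of overflowing weak pairs. So for every $y$,

$$w\le e^{\eta/8}p'\exp\Big(\sum_{i\text{ weak}}s_i(|x_ix_i'|-M^2)^+\Big)\le e^{\eta/8}p'\exp\Big(\frac1{4M^2}\sum_{j<J}V_j\Big).$$

Here $V_j$ is the sum of $(x^2-M^2)^+$ over the $L$ coordinates $x$ of $y$ in the $j$-th orthonormal basis. Hölder's inequality and (12) give $\int w\le e^{\eta/8}\max_j\int p'e^{V_j/(8\kappa)}$.

The function $e^{V_j/(8\kappa)}$ is convex in $y$, and the covariance of $p'$ is at most $2\kappa$ times the identity. By Jensen's inequality, the integral can only grow when $p'$ is replaced by the Gaussian with independent coordinates of variance $2\kappa$. Hence

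$$\int w\le e^{\eta/8}\big(1+\sqrt2\,e^{-M^2/(8\kappa)}\big)^L\le e^{\eta/2}.$$

Together with (14), this shows that $q=w/\int w$ satisfies (4).

*Width.* The function (13) is computed from left to right by an automaton with non-negative weights. On entering $B$ it branches over the sets $\mathcal S$. Inside $B$ it stores $\mathcal S$ and runs the counters of the pairs in $\mathcal S$ and of the strong pairs of $B$. On leaving $B$ it multiplies by their factors and erases this information. At every step it also multiplies by the current factor of $g$.

At most $J$ intervals are open at a time, and a counter has at most $2M/\Delta+2$ states. So $q$ has width at most

$$r=\Big((L+1)^K(2M/\Delta+2)^{2K+4M^2T}\Big)^J,\qquad\log r\le CR\Lambda^4 .$$

Apply Proposition 5 with $\sigma=\kappa$, using (11) and $(\kappa+6)\eta\le\delta/2$. $\square$

### 6.3 Proof of Proposition 3

Constants now depend on the process, which is $\kappa$-conditioned for some $\kappa$. By Jackson's theorem, $f$ is uniformly within $Ck^{-\alpha}$ of a trigonometric polynomial of degree less than $k$. So the cross-covariance matrix of any two adjacent blocks is within $Ck^{-\alpha}$, in operator norm, of a matrix of rank less than $k$. The $k$-th canonical correlation is therefore at most $Ck^{-\alpha}$. All canonical correlations are at most $\sqrt{1-\kappa^{-2}}$. Thus $\theta_k\le Ck^{-\alpha}$, uniformly in the block lengths.

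*1.* For $\alpha>1/2$ the $I_j$ are bounded, so $\Phi_O(R)=0$ for a fixed $R$. Run the construction of Section 6.1 with a fixed $s<1$ such that $2\alpha s>1$. The sum in (8) is then bounded. Hence error $\delta$ is reached with $\log m\le C\log(1/\delta)$.

*2.* For $\alpha<1/2$ we have $I_j\le C2^{j(1-2\alpha)}$. Hence $\Phi_O(C\ell^{1-2\alpha})\le C\ell^{-2\alpha}$ for all $\ell\ge1$. Use Proposition 1(b) with $\delta=\ell^{-2\alpha}$ and $\ell$ large.

*3.* In Definition 1 take $r_k=\theta_{jk}$ for $k\le\ell$, and $r_k=0$ otherwise. This gives

$$\Phi_H(C\ell^{1-\alpha})\le C\sum_j2^{-j}\sum_{\ell<k\le2^j}k^{-2\alpha}\le C\ell^{-2\alpha}.$$

Use Proposition 2(b) with $\delta=\ell^{-2\alpha}$.

Now let $f=f_\alpha$ and $\ell=2^j$. The covariance at lag $\ell$ is $\beta\ell^{-\alpha}$. So the cross-covariance matrix of adjacent blocks of length $\ell$ has trace $\beta\ell^{1-\alpha}$. Its trace norm is at most $\frac32\sum_k\theta_{jk}$. Hence the mean of the $\theta_{jk}$ is at least $\frac23\beta\ell^{-\alpha}$. By convexity of $\log\cosh$,

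$$I_j\ge c\,\ell^{1-2\alpha},\qquad\Gamma_j(R)\ge c\,\ell^{1-2\alpha}\quad\text{if }\beta\ell^{1-\alpha}\ge3R .$$

Put $R=\log m$. The least $\ell$ with $\beta\ell^{1-\alpha}\ge3R$ gives $\Phi_H(R)\ge c'R^{-2\alpha/(1-\alpha)}$. For $\alpha<1/2$, the least $\ell$ with $c\,\ell^{1-2\alpha}\ge2R$ gives $\Phi_O(R)\ge R/(2\ell)\ge c'R^{-2\alpha/(1-2\alpha)}$. Propositions 1(a) and 2(a) finish the proof. $\square$

### 6.4 Proof of Proposition 4

*A bound for one matrix.* Let $\pi(u,v)$, with $u,v\in\{\pm1\}^d$, be a non-negative matrix of rank at most $m$ and total mass at most 1. Suppose that its row and column sums are at most $e^K2^{-d}$, where $K=16d\rho^2$. We claim that, for small enough $c$,

$$\pi\{\langle u,v\rangle\ge\rho d/2\}\le4e^{-d\rho^2/160}. \tag{15}$$

Consider the polynomial $F(z)=\sum_{u,v}\pi(u,v)\prod_i(1+zu_iv_i)$, and let $N(t)=\max_{|z|=t}|F(z)|$. The matrix with entries $\prod_i(1+zu_iv_i)$ is a Kronecker power of a normal $2\times2$ matrix with eigenvalues $2$ and $2z$. So its operator norm is $2^d$ for $|z|=1$. The matrix $\pi$ has operator norm at most $e^K2^{-d}$, and so trace norm at most $me^K2^{-d}$. Therefore $N(1)\le me^K$.

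Put $\Psi(t)=\sum\pi(u,v)\cosh(t\langle u,v\rangle)$. Since $|\log(1+x)-x|\le|x|^2$ for $|x|\le1/2$,

$$e^{-dt^2}\Psi(t)\le N(t)\le2e^{dt^2}\Psi(t)\qquad(0<t\le1/2).$$

Take $t=\rho/20$. Cauchy–Schwarz gives $\Psi(t)^2\le\Psi(2t)$. Hadamard's three circles theorem gives $N(2t)\le N(t)^{1-\lambda}N(1)^\lambda$ with $\lambda=\log2/\log(1/t)$. If $\Psi(t)\ge1$, these inequalities combine to

$$\log\Psi(t)\le5dt^2+\log2+\lambda(\log m+K).$$

If $\Psi(t)<1$ this is trivial. For small $c$ the last term is at most $d\rho^2/160$. The left side of (15) is at most $2\Psi(t)e^{-t\rho d/2}$, and the claim follows.

*Application to the process.* Let $Q$ be an OOM of dimension at most $m$. Quantize by the sign, and cut time into blocks of length $2d$. For one block, let $U,V$ be its halves and $H$ the preceding signs. We may assume that all sign words have positive $Q$-probability, since otherwise the error is infinite. Let $\mathcal G$ be the event

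$$\langle U,V\rangle\ge\rho d/2,\qquad Q(U\mid H)\le e^K2^{-d},\qquad Q(V\mid H)\le e^K2^{-d}.$$

By (1), the matrix $Q(u,v\mid H)$ has rank at most $m$. Setting its heavy rows and columns to zero does not raise the rank. So (15) gives $Q(\mathcal G\mid H)\le4e^{-d\rho^2/160}$.

We now use the standard inequality

$$D(\mu\|\mu')\ge\mu(A)\log\frac1{\mu'(A)}-\log2. \tag{16}$$

Under $P$, the vector $U$ is uniform and $I(H;U)\le dG\le d\rho^2$. Given $H$, at most a fraction $e^{-K}$ of all $u$ violate the second condition of $\mathcal G$. By (16), that condition fails with probability at most $(d\rho^2+\log2)/K\le1/8$. The same holds for the third condition.

The products $U_iV_i$ are independent with mean $\frac2\pi\arcsin\rho\ge0.6\rho$. By Chebyshev's inequality, the first condition fails with probability at most $100/(d\rho^2)\le1/4$. Thus $P(\mathcal G)\ge1/2$.

By the chain rule and (16), each block contributes at least $d\rho^2/320-2\log2$ to the relative entropy. For small $c$ this is at least $2d\cdot c\rho^2$. $\square$

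### 6.5 Proof of Proposition 5

Let $\gamma$ be the standard Gaussian density on $\mathbb R^L$, and put $q_1=(1-\eta)q+\eta\gamma$. This raises the rank or width by at most one. On the set in (4), $\log(p'/q_1)\le3\eta$. Everywhere,

$$\log(p'/q_1)\le\log(1/\eta)+\sigma L+|y|^2/2 .$$

Since $\int p\,|y|^4\le3L^2$, Cauchy–Schwarz on the exceptional set yields

$$D(p\|q_1)\le D(p\|p')+(\sigma+5)\eta L .$$

Partition $\mathbb R$ into a finite set $E$ of intervals. Let $\nu_a$ be the standard normal density conditioned on $a\in E$. Let $\bar q_1$ be the quantization of $q_1$, and let $q_2$ be blended from $\bar q_1$. Then $q_2=\gamma\,\bar q_1/\bar\gamma$, so

$$D(p\|q_2)=D(\bar p\|\bar q_1)+\big[D(p\|\gamma)-D(\bar p\|\bar\gamma)\big].$$

The first term is at most $D(p\|q_1)$. To bound the bracket, draw $X$ from $p$, and redraw each coordinate from the $\nu_a$ of its interval to obtain $X'$. All coordinates of $X$ and $X'$ are standard normal. Let $\Sigma$ be the covariance of $p$. By Jensen's inequality within each cell, the bracket is at most

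$$\mathbb E\Big[\log\frac p\gamma(X)-\log\frac p\gamma(X')\Big]=\tfrac12\mathbb E\,(X-X')^{\mathsf T}(\mathrm{Id}-\Sigma^{-1})(X+X')\le L\,\|\mathrm{Id}-\Sigma^{-1}\|_{\rm op}\sqrt{\mathbb E(X_0-X_0')^2}.$$

With $k$ central intervals of length $k^{-1/2}$ and two tails, $\mathbb E(X_0-X_0')^2=O(1/k)$. So the bracket is at most $\eta L$ for large $k$. In the $\kappa$-conditioned case, $k=O(\kappa^2/\eta^2)$ suffices.

Concatenate independent words drawn from $\bar q_1$, and start at a uniformly random position within the first word. This symbol process is stationary. Its blend $Q$ satisfies $Q_n\ge L^{-1}q_2^{\otimes n/L}$ whenever $L$ divides $n$. Therefore

$$D(P_n\|Q_n)\le\log L+D(P_n\|P_L^{\otimes n/L})+\frac nLD(p\|q_2).$$

Since $D(P_n\|Q_n)$ is non-decreasing in $n$, (3) gives the error bound (5). It remains to bound the model size.

Suppose $q$ has rank at most $r$. Given any observed word and the current position $t$ within a block, the distribution of the future symbols is a linear combination of $r+1$ fixed signed measures. These are the quantized right factors at the cut $t$, followed by independent blocks. So all conditional distributions of the future span a space of dimension at most $L(r+1)$. A symbol process with this property has an OOM of at most that dimension [8].

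Suppose $q$ has width at most $r$. Then $\bar q_1$ is a product of non-negative matrices with at most $r+1$ rows and columns. The summands of this product define a joint distribution of the word and an index path $s_0,\dots,s_L$. The path is a Markov chain. Given the path, the symbols are independent, and the distribution of the $t$-th symbol depends only on $(t,s_t,s_{t+1})$. These triples are the states of the required HMM. $\square$
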